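# Optimal Matrix-Free Importance Sampling for the Tails of Gaussian Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard methods for computing a small tail probability $P$ of a Gaussian quadratic form begin by factorizing an $N\times N$ matrix. Naive Monte Carlo (MC) only multiplies this matrix by vectors, but it needs of order $1/P$ products. We show that the number of products required for relative error $\varepsilon$ and confidence $1-\delta$ is

$$\Theta\Big(\min\Big\{N,\ \varepsilon^{-2}\log\tfrac1P\,\log\tfrac1\delta\Big\}\Big),$$

with absolute constants. The upper bound is attained by an importance sampling (IS) scheme that covers both tails of every quadratic form, definite or not and central or not. It uses no prior information on $P$ or on the spectrum. The lower bound holds for every adaptive randomized algorithm, already for the left tail of central positive forms.

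**Index Terms.** Importance sampling, Gaussian quadratic forms, rare events, matrix-vector products, query complexity.

## I. Introduction

Outage probabilities of diversity receivers, false-alarm rates of detectors and p-values of genetic association tests are tail probabilities of Gaussian quadratic forms. These probabilities are often very small, and the dimension $N$ can exceed $10^4$ [2].

The classical approaches are numerical inversion [3], saddlepoint approximation [4] and IS by exponential tilting [5]. Ben Issaid, Alouini and Tempone [1] gave an IS estimator for the left tail of positive forms whose relative error stays bounded as the threshold tends to zero. As they point out, their bound grows exponentially with $N$.

There is a second dependence on $N$, which a count of simulation runs does not show. All these methods start from a spectral decomposition, which reads the whole matrix and in practice takes of order $N^3$ operations. For large forms, practitioners compute only the leading eigenvalues and match two moments of the remainder [6], [7]. We know of no uniform relative error guarantee for that procedure. Multilevel splitting needs no decomposition, and it uses of order $\varepsilon^{-2}\log^2(1/P)$ samples under the idealized assumption that conditional laws can be sampled exactly [8].

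We ask what a tail probability costs when the preprocessing is also counted. The unit of cost is one matrix-vector product, which is the price of one run of naive MC.

**Contributions:** We determine this cost up to absolute constants. $(i)$ An IS scheme reaches relative error $\varepsilon$ with $O(\varepsilon^{-2}\log(e/P)\log(1/\delta))$ products, whatever the dimension, condition number, signature and mean (Theorem 1). $(ii)$ No algorithm does better, unless it makes a constant fraction of the $N$ products that reveal the whole matrix (Theorem 2). Hence the cost can be independent of the rarity or of the dimension, but not of both.

The scheme borrows from numerical linear algebra: randomized deflation [9], its use in trace estimation [10], polynomial estimators of log-determinants [11], [13], and multilevel allocation of trace samples [12]. The guarantees in [11], [13] depend on the condition number. We remove that dependence by showing that one relative entropy, of size $O(\log(e/P))$, controls every stage. We also reuse samples inside a random subspace, with an analysis in the spirit of Klartag and Regev [14]. The lower bound uses the conditioning argument for Gaussian matrices of [15], [16].

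Section II sets up the problem and bounds $P$ in terms of a tilted law. Section III recalls IS and the published tools that we use. Section IV constructs and analyzes the estimator. Section V proves its optimality and compares it with other methods. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. Problem Setting

Let $Z\sim\mathcal N(0,I_N)$, let $A$ be a real symmetric matrix, and set

$$Q(z)=\tfrac12z^TAz+b^Tz,\qquad P=\mathbb P(Q(Z)\le\gamma),\qquad \ell=\log(e/P).$$

We assume $P>0$. The problem $\mathbb P(X^T\Sigma X\le\gamma_0)$ of [1], with $X=\mu+\Gamma Z$, corresponds to $A=2\Gamma^T\Sigma\Gamma$, $b=2\Gamma^T\Sigma\mu$ and $\gamma=\gamma_0-\mu^T\Sigma\mu$. Right tails are obtained by changing signs.

An algorithm knows $b$ and $\gamma$. It accesses $A$ only through *products* $v\mapsto Av$, with $v$ chosen adaptively. Arithmetic is exact.

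Suppose that $Q$ is not constant. Let $[0,t_{\max})$ be the set of $t\ge0$ for which $M=I+tA$ is positive definite. Tilting by $e^{-tQ}$ gives the law $\mathbb P_t=\mathcal N(m,M^{-1})$, where $m=-tM^{-1}b$. Then

$$P=\Psi(t)J(t),\qquad \Psi(t)=e^{t\gamma}\,\mathbb Ee^{-tQ},\qquad J(t)=\mathbb E_tf_t,\tag{1}$$

where $f_t=e^{t(Q-\gamma)}\mathbf 1_{\{Q\le\gamma\}}$ takes values in $[0,1]$.

Let $x_i$ be the eigenvalues of $M$. The relative entropy of $\mathbb P_t$ with respect to $\mathbb P_0$ is

$$D(t)=t(\gamma-\mathbb E_tQ)-\log\Psi(t)=\tfrac12\sum_ih(x_i)+\tfrac12|m|^2,\tag{2}$$

where

$$h(x)=\frac1x-1+\log x=\int_1^{1/x}\frac{v-1}{v}\,dv\ \ge\ \frac{(1-x)^2}{2\max(x,x^2)}.\tag{3}$$

Write $\sigma_t^2=\operatorname{Var}_tQ$ and $\alpha(t)=\mathbb P_t(Q\le\gamma)$. Since $\alpha'(t)=-\operatorname{Cov}_t(Q,\mathbf 1_{\{Q\le\gamma\}})$, we have $0\le\alpha'(t)\le\sigma_t/2$.

Fix $\kappa=1/200$, and call $t$ *balanced* if $\kappa\le\alpha(t)\le5\kappa$. At a balanced tilt, the Chernoff bound $\Psi(t)$ exceeds $P$ by a factor of at most $C\ell$, as we now show.

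**Proposition 1.**

(a) For $0\le t<t_{\max}$, we have $\|M^{-1}\|\le4D(t)+2$ and $t\sigma_t\le3D(t)+1$.

(b) If $\alpha(t)\le5\kappa$, then $D(t)\le2\ell$ and $t\sigma_t\le7\ell$.

(c) If $t$ is balanced, then $J(t)\ge c/\ell$.

(d) Let $P\le2\kappa$ and $s=\|A\|_F+|b|$. Then $\alpha$ exceeds $5\kappa$ before $t_{\max}$, and there is a $t_*$ with $\alpha(t_*)=3\kappa$ and $\kappa\le t_*s\le e^{7\ell}$. If $|\log(t/t_*)|\le\kappa/(7\ell)$, then $t<t_{\max}$ and $|\alpha(t)-3\kappa|\le\kappa/2$.

*Proof.* (a) Let $V=\max(1,\|M^{-1}\|)$. By (2) and (3), $(V-1)^2/(2V)\le2D$, so $V\le4D+2$. Using $t(Am+b)=-m$ and (3),

$$t^2\sigma_t^2=\tfrac12\sum_i(1-1/x_i)^2+m^TM^{-1}m\le2VD\le(3D+1)^2 .$$

(b) Cantelli's inequality gives $\gamma-\mathbb E_tQ\le\sigma_t\sqrt{\alpha/(1-\alpha)}\le\sigma_t/6$. Also $\Psi\ge P$. By (2) and (a), $D\le(3D+1)/6+\ell-1$. Both claims follow.

(c) Under $\mathbb P_t$, the variable $Y=(\gamma-Q)/\sigma_t$ is a polynomial of degree at most two in a standard Gaussian vector $g$. It has unit variance, $\mathbb P(Y\ge0)\ge\kappa$ and $\mathbb P(Y<0)\ge1/2$. We claim that

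$$\mathbb P(0\le Y\le\eta)\ge c\eta,\qquad0<\eta\le1.\tag{4}$$

This is clear if $\mathbb P(Y>\eta)\le\kappa/2$. Otherwise we use the Gaussian rotation of Maurey and Pisier [17]. Let $g'$ be an independent copy of $g$, and put $y(\theta)=Y(g\cos\theta+g'\sin\theta)$. With probability at least $\kappa/4$, we have $y(0)<0$ and $y(\pi/2)>\eta$.

For each $\theta$, $\mathbb E\,y'(\theta)^2=\mathbb E|\nabla Y|^2\le2$. Since $y'$ has at most five Fourier coefficients, $\mathbb E\max_\theta y'(\theta)^2\le10$. So with probability at least $\kappa/8$ the crossing occurs and $\max|y'|\le C$. On that event, $y$ spends time at least $\eta/C$ in $[0,\eta]$. Each $y(\theta)$ has the law of $Y$, so taking expectations proves (4).

Now take $\eta=1/(7\ell)$. By (b), $f_t\ge e^{-1}$ on $\{0\le Y\le\eta\}$, which proves (c).

(d) By (2), $D(t)\to\infty$ as $t\uparrow t_{\max}$. By (b), $\alpha$ therefore exceeds $5\kappa$ before $t_{\max}$, and $t_*$ exists. As long as $\alpha\le5\kappa$ we have $t\alpha'(t)\le7\ell/2$, which gives the last assertion.

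At $t_*$ we have $\log x_i\le h(x_i)+1\le5\ell$. Hence (2) and (3) give

$$t_*\|A\|_F\le e^{5\ell}\sqrt{8\ell},\qquad t_*|b|=|Mm|\le2e^{5\ell}\sqrt\ell,$$

so $t_*s\le e^{7\ell}$. Finally, $h(x)\le(1-x)^2/x$ shows that $D(t)\le2t^2s^2$ when $ts\le1/2$. Pinsker's inequality gives $D(t_*)\ge2\kappa^2$. Thus $t_*s\ge\kappa$. ∎

## III. Review of IS

Let $g$ be standard Gaussian, and let $z(g)$ be an invertible affine map that generates the biased law. Let $\omega(g)$ be proportional to the likelihood ratio of $\mathbb P_t$ to that law, evaluated at $z(g)$. Then

$$J(t)=\frac{\mathbb E[\omega(g)f_t(z(g))]}{\mathbb E\,\omega(g)}.\tag{5}$$

The efficiency of an estimator $W\ge0$ is measured by its *relative second moment* $\mathbb EW^2/(\mathbb EW)^2$. If this is at most $R$, the mean of $CR/\varepsilon^2$ independent copies has relative error at most $\varepsilon/10$ with probability $0.99$.

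Without a factorization of $M$, we can neither sample $\mathbb P_t$ directly nor evaluate $\Psi(t)$. We use four standard facts in its place.

**(F1) Probes.** A *probe* of a matrix $B$ is the number $|Bg|$, for a fresh standard Gaussian $g$. For $L\ge1$, with probability at least $1-3/L$,

$$\|B\|_F/L\le|Bg|\le L\|B\|_F .$$

The upper bound is Markov's inequality. For the lower bound, let $\|B\|_F=1$ and note that $\mathbb Ee^{-L^2|Bg|^2/2}\le(1+L^2)^{-1/2}$.

**(F2) Range finding** [9, Thm. 10.6]. Order the eigenvalues $\lambda_j$ of $A$ by decreasing modulus. Let $G$ be an $N\times2k$ standard Gaussian matrix, with $4\le2k\le N$, and let $\Pi$ project onto the range of $AG$. Then

$$\mathbb E\|(I-\Pi)A\|\le3|\lambda_{k+1}|+4k^{-1/2}\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2}.$$

**(F3) Polynomial approximation** [18, Thm. 8.2]. Let $L\ge2$ and $0<\eta<1$. Suppose a function is analytic and bounded by $40L$ on $\{\operatorname{Re}x\ge1/(40L)\}$. Then it is within $\eta$ of a polynomial of degree $O(\sqrt L\log(L/\eta))$ on $[1/(20L),2]$. Indeed, this half-plane contains a Bernstein ellipse of parameter $1+c/\sqrt L$ around the interval.

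**(F4) Hypercontractivity** [19]. If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, and $W\ge0$, then $\mathbb E[W(g)W(g')]\le\|W\|_{1+|\rho|}^2$.

## IV. Proposed IS Scheme

The scheme finds a balanced tilt and then estimates the two factors in (1) separately. Since $\ell$ is unknown, the search uses a trial value $L\ge L_0$, called the *level*. Here $L_0$ is a sufficiently large absolute constant.

### A. Deflation

Take $k=\lceil CL\rceil$, and let $U$ be the range of $AG$ in (F2). If $2k>N$, take $U=\mathbb R^N$. Apply $A$ to an orthonormal basis of $U$. This costs $O(L)$ products in total.

Index blocks according to the splitting $U\oplus U^\perp$. The blocks $M_{11}$ and $M_{21}$ are now known for every $t$. When $M_{11}\succ0$, define

$$H=M_{22}-M_{21}M_{11}^{-1}M_{12},\qquad\beta=t(M_{21}M_{11}^{-1}b_1-b_2).$$

The vector $\beta$ is known, and multiplying by $H$ costs one product. Moreover, $t<t_{\max}$ exactly when $M_{11}\succ0$ and $H\succ0$.

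Completing the square shows that, under $\mathbb P_t$,

$$Z_2\sim\mathcal N(H^{-1}\beta,H^{-1}),\qquad Z_1\mid Z_2\sim\mathcal N\big(-M_{11}^{-1}(tb_1+M_{12}Z_2),\,M_{11}^{-1}\big).\tag{6}$$

It also gives

$$\log\Psi(t)=\Big[t\gamma+\tfrac{t^2}2b_1^TM_{11}^{-1}b_1-\tfrac12\log\det M_{11}\Big]+\tfrac12\beta^TH^{-1}\beta-\tfrac12\log\det H,\tag{7}$$

where the bracket is known. Relative entropy decreases when we pass to the marginal $Z_2$, so

$$\operatorname{tr}h(H)+|H^{-1}\beta|^2\le2D(t).\tag{8}$$

**Proposition 2.** Let $P\le2\kappa$ and $L\ge\ell$. With probability $0.99$, every $t<t_{\max}$ with $\alpha(t)\le5\kappa$ satisfies

$$\tfrac1{10L}I\preceq H\preceq\tfrac32I,\qquad\|I-H\|_F\le L,\qquad|\beta|\le L.\tag{9}$$

*Proof.* There is nothing to prove if $U=\mathbb R^N$. Let $\bar t$ be the largest such $t$. By (3), $h(x)\ge\frac18\min(1,(1-x)^2)$. Proposition 1(b) therefore gives

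$$\sum_j\min(1,\bar t^{\,2}\lambda_j^2)\le32L .$$

For $k>32L$, it follows that $\bar t^{\,2}\lambda_{k+1}^2\le32L/k$ and $\bar t^{\,2}\sum_{j>k}\lambda_j^2\le32L$. By (F2),

$$\bar t\,\mathbb E\|(I-\Pi)A\|\le7\sqrt{32L/k}.$$

If the constant in $k$ is large, then $\bar t\|A_{22}\|\le1/2$ with probability $0.99$. On this event, $H\preceq M_{22}\preceq\frac32I$ for all $t\le\bar t$.

Since $H^{-1}$ is a diagonal block of $M^{-1}$, Proposition 1(a) gives $\|H^{-1}\|\le10L$. Finally, (3) and (8) give $\|I-H\|_F^2\le32L$ and $|\beta|^2\le9L$, which suffices for $L\ge L_0$. ∎

### B. The biased density

We cannot verify (9) exactly, so we work under a weaker condition that can be tested. Call $t$ *tame* if

$$M_{11}\succ0,\qquad\tfrac1{20L}I\preceq H\preceq2I,\qquad\|I-H\|_F\le L^3,\qquad|\beta|\le L.$$

Write $x^{-1/2}=1+(1-x)/(\sqrt x+x)$, and apply (F3) to $1/(\sqrt x+x)$ with $\eta=L^{-6}$. This gives a polynomial $\psi$ of degree $O(\sqrt L\log L)$ such that

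$$|x\psi(x)^2-1|\le L^{-5}|1-x|\qquad\text{on }[1/(20L),2].\tag{10}$$

Set $T=\psi(H)$. From a standard Gaussian vector $g=(g_1,g_2)$, we generate the biased sample $z(g)$ by

$$z_2=T^2\beta+Tg_2,\qquad z_1=M_{11}^{-1/2}g_1-M_{11}^{-1}(tb_1+M_{12}z_2).\tag{11}$$

By (6), the weight in (5) can be taken to be

$$\omega(g)=\exp\big(\tfrac12g_2^T\Delta g_2+\zeta^Tg_2\big),\qquad\Delta=I-THT,\qquad\zeta=\Delta T\beta .$$

One sample, together with its weight and its value of $Q$, costs $O(\sqrt L\log L)$ products.

**Proposition 3.** If $t$ is tame, then $\mathbb E\omega^2\le2(\mathbb E\omega)^2$, and the law of $z(g)$ is within $\kappa/4$ of $\mathbb P_t$ in total variation.

*Proof.* By (10), $\|\Delta\|_F\le L^{-2}$ and $|\zeta|\le L^{-2}$. For $j=1,2$,

$$\log\mathbb E\omega^j=-\tfrac12\log\det(I-j\Delta)+\tfrac{j^2}2\zeta^T(I-j\Delta)^{-1}\zeta .$$

The terms linear in $\Delta$ cancel in $\log\mathbb E\omega^2-2\log\mathbb E\omega$. This difference is thus at most $C(\|\Delta\|_F^2+|\zeta|^2)\le CL^{-4}$. By the Cauchy–Schwarz inequality, the total variation distance is at most $CL^{-2}$. ∎

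### C. Choice of the tilt

A scaled Chebyshev polynomial $\chi$ of degree $O(\sqrt L\log L)$ satisfies $|\chi|\le L^{-4}$ on $[1/(10L),3/2]$ and $|\chi|\ge1$ outside $[1/(20L),2]$. We say that $t$ *passes the test* if:

- $M_{11}\succ0$ and $|\beta|\le L$;
- a probe of $I-H$ is at most $L^2$;
- a probe of $\chi(H)(I-H)$ is at most $L^{-2}$.

Suppose that both probes obey the bounds in (F1). Then every $t<t_{\max}$ satisfying (9) passes. Conversely, every $t$ that passes is tame. Indeed, it has $\|I-H\|_F\le L^3$ and $\|\chi(H)(I-H)\|_F\le1/L$, whereas an eigenvalue of $H$ outside $[1/(20L),2]$ would make the latter norm at least $1/2$.

The search runs through the levels $L=L_0,2L_0,4L_0,\dots$ until it accepts a tilt. At each level it deflates afresh and sets $\hat s$ equal to $|b|$ plus a probe of $A$. It then performs $\lceil C\log L\rceil$ bisection steps for $\log t$ on the interval $|\log(t\hat s)|\le8L$. At each midpoint it acts as follows.

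1. If $t$ fails the test, it discards the upper half of the interval.
2. Otherwise it draws $\lceil C\log L\rceil$ samples (11) and records the fraction $\hat\alpha$ with $Q\le\gamma$. It discards the upper half if $\hat\alpha>4\kappa$ and the lower half if $\hat\alpha<2\kappa$. In the remaining case it accepts $t$.

**Proposition 4.** Let $P\le2\kappa$. With probability $0.98$, the search stops at a level $L\le C\ell$ after $O(\ell)$ products, and the accepted tilt is tame and balanced.

*Proof.* Call a level *reliable* if all its probes obey (F1) and every fraction computed at a tame $t$ is within $\kappa/2$ of $\alpha(t)$. By Proposition 3 and Hoeffding's inequality, a level is unreliable with probability at most $C(\log L)/L$. These probabilities sum to at most $0.01$ when $L_0$ is large. At a reliable level, any accepted tilt is tame and balanced.

Consider the first level with $L\ge\ell$, if it is reached. Suppose that it is reliable and that the event of Proposition 2 holds. By Proposition 1(d), the initial interval contains $t_*$. Every $t<t_{\max}$ with $\alpha(t)\le5\kappa$ passes the test, so a failure implies $t>t_*$. Likewise, $\hat\alpha>4\kappa$ implies $t>t_*$, and $\hat\alpha<2\kappa$ implies $t<t_*$. Thus $t_*$ is never discarded.

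Unless a tilt has already been accepted, after $O(\log L)$ steps the midpoint satisfies $|\log(t/t_*)|\le\kappa/(7L)$. By Proposition 1(d), it is then accepted.

A level costs $O(L+\sqrt L\log^3L)=O(L)$ products, and the levels grow geometrically. ∎

### D. The normalizing constant

The condition number of $H$ may be of order $\ell$, so we cannot afford an accurate polynomial approximation of $\log H$ for every sample. However, (8) limits the number of small eigenvalues. Only a few samples therefore need a high degree.

**Proposition 5.** Let $0\prec H\preceq2I$ and $\Lambda=\operatorname{tr}[(I-H)^2H^{-1}]$. For each integer $n\ge1$, there is an estimator of $\log\det H$ that uses $O(n)$ multiplications by $H$ and has mean squared error at most

$$C\big(\Lambda/n+\Lambda^2/n^2\big).$$

*Proof.* For $0<x\le2$, write $x=1-\cos\theta$ with $0<\theta\le\pi$. The substitution $1+v=\cosh u$ gives

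$$\frac{x-1-\log x}{(1-x)^2}=\int_0^\infty\frac{dv}{(1+v)^2(x+v)}=\int_0^\infty\Big(1+2\sum_{i\ge1}e^{-iu}\cos i\theta\Big)\frac{du}{\cosh^2u}.$$

By Abel summation,

$$\Big|\sum_{i\ge d}e^{-iu}\cos i\theta\Big|\le\frac{e^{-du}}{\sin(\theta/2)}=e^{-du}\sqrt{2/x}.$$

Each $\cos i\theta$ is a polynomial of degree $i$ in $x$. Keeping the terms with $i<2^j$ therefore yields a polynomial $\phi_j$ of degree at most $2^j+1$ such that

$$|\log x-\phi_j(x)|\le3\cdot2^{-j}(1-x)^2/\sqrt x.\tag{12}$$

In particular, $\phi_0(x)=x-1-(1-x)^2$. Put $\phi_{-1}=0$ and $B_j=(\phi_j-\phi_{j-1})(H)$. Since $|1-x|\le1$, we have $\|B_j\|_F^2\le81\cdot4^{-j}\Lambda$ for all $j\ge0$.

For $0\le j\le\lceil\log_2n\rceil$, average $g^TB_jg$ over $n_j=\lceil n2^{-3j/2}\rceil$ independent standard Gaussian vectors. The estimator is the sum of these averages. It uses $O(\sum_j2^jn_j)=O(n)$ multiplications. Its variance is

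$$\sum_j\frac{2\|B_j\|_F^2}{n_j}\le\frac{C\Lambda}{n}\sum_j2^{-j/2}\le\frac{C\Lambda}n .$$

By (12), its bias is at most $3\sqrt2\,\Lambda/n$. ∎

### E. Reusing samples

At a tame and balanced tilt, Propositions 1(c) and 3 show that $W=\omega f_t$ has relative second moment at most $2/J(t)^2\le C\ell^2$. That many independent samples would be too expensive. However, once a linear map has been applied to a few vectors, it is known on their span. The next result shows that a very small span is enough.

**Proposition 6.** Let $W\ge0$ be a function of a standard Gaussian vector, with relative second moment at most $R$, where $R\ge e$. Put $d=\lceil\log^2R\rceil$ and $n=\lceil R\rceil$. Let $G$ be an $N\times d$ standard Gaussian matrix, and let $v_1,\dots,v_n$ be uniform on $\{\pm d^{-1/2}\}^d$, all independent. Then

$$\overline W=\frac1n\sum_{i=1}^nW(Gv_i)$$

has mean $\mathbb EW$ and relative second moment at most $16$.

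*Proof.* Each $Gv_i$ is standard Gaussian, which gives the mean. Normalize so that $\mathbb EW=1$. Given $v_1$ and $v_2$, the vectors $Gv_1$ and $Gv_2$ have cross-covariance $\rho I$, with $\rho=v_1^Tv_2$. By (F4) and interpolation between $L^1$ and $L^2$,

$$\mathbb E[W(Gv_1)W(Gv_2)\mid v_1,v_2]\le\|W\|_{1+|\rho|}^2\le R^{2|\rho|}.$$

Since $\rho$ is an average of $d$ independent signs, $\mathbb ER^{2|\rho|}\le2\exp(2\log^2R/d)\le2e^2$. Hence $\mathbb E\overline W^2\le R/n+2e^2\le16$. ∎

Both $\omega$ and $\omega f_t$ are determined by $g$ and by the affine functions $z(g)$, $Az(g)$ and $\Delta g_2$. It suffices to evaluate these at $0$ and at the $d$ columns of $G$. So one copy of $\overline W$ costs $O(\sqrt L\,\log L\,\log^2R)$ products.

### F. The estimator

**Theorem 1.** Let $0<\varepsilon\le1/2$ and $0<\delta\le1/3$. There is a randomized algorithm with the following property. For every $N$, every symmetric $A$, and all $b$ and $\gamma$ with $P>0$, with probability at least $1-\delta$ it returns $\hat P$ satisfying $|\hat P-P|\le\varepsilon P$ after at most

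$$C\min\Big\{N,\ \varepsilon^{-2}\log\frac eP\,\log\frac1\delta\Big\}$$

products. The algorithm is given no information on $P$.

*Proof.* We first obtain success probability $0.9$.

*Step 1: events that are not rare.* A constant number of naive MC runs estimates $P$ to within $\kappa/2$ with probability $0.99$. If the estimate is at least $3\kappa/2$, then $P\ge\kappa$, and $C/\varepsilon^2$ further naive runs finish the task. Otherwise $P\le2\kappa$, and in particular $Q$ is not constant.

*Step 2: the tilt.* Proposition 4 supplies a tame and balanced $t$ at a level $L\le C\ell$. By (3), (8) and Proposition 1(b),

$$\Lambda\le4\operatorname{tr}h(H)\le16\ell.\tag{13}$$

Applying (F3) to $1/x$, we compute $\beta^TH^{-1}\beta$ to within $\varepsilon/10$ with $O(\sqrt L\log(L/\varepsilon))$ products.

*Step 3: the size of $\ell$.* Apply Proposition 5 with $n$ a large absolute constant. By (7) and (13), this gives an estimate $E$ of $-\log\Psi(t)$ whose error is at most $\ell/10+1$ with probability $0.99$. By (1) and Proposition 1(c),

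$$\ell-1-\log(C\ell)\le-\log\Psi(t)\le\ell-1 .$$

Hence, for a suitable absolute constant $C'$, the number $\hat\ell=\max(1,2E+C')$ satisfies $\ell\le\hat\ell\le C\ell$.

*Step 4: the factor $\Psi$.* Apply Proposition 5 again, with $n=\lceil C\hat\ell/\varepsilon^2\rceil$. By (7) and (13), we obtain $\hat\Psi$ with $|\log(\hat\Psi/\Psi(t))|\le\varepsilon/5$ with probability $0.99$. This costs $O(\ell/\varepsilon^2)$ products.

*Step 5: the factor $J$.* Apply Proposition 6 with $R=C\hat\ell^2$ to the numerator and to the denominator of (5). Average $\lceil C/\varepsilon^2\rceil$ copies of each. With probability $0.98$, both averages have relative error at most $\varepsilon/10$. Let $\hat J$ be their ratio. This costs $O(\varepsilon^{-2}\sqrt\ell\,\log^3(2\ell))=O(\ell/\varepsilon^2)$ products.

The estimator is $\hat P=\hat\Psi\hat J$. With probability at least $0.9$, it has relative error at most $\varepsilon$ and uses $O(\ell/\varepsilon^2)$ products. Call such a run *successful*.

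To reach confidence $1-\delta$, execute $O(\log(1/\delta))$ independent runs, granting them one product each in turn. Stop when three quarters of them have finished, and return the median of their outputs. With probability at least $1-\delta$, four fifths of all runs are successful. In that case the procedure stops within the stated budget, and the successful runs form a majority of the finished ones.

Finally, if the count of products ever reaches $N$, read $A$ with $N$ more products and use the stored matrix from then on. ∎

**Remark 1.** Apart from the products, a successful run takes $N\,\mathrm{poly}(\ell)/\varepsilon^2$ operations. Only matrices with $O(\ell)$ columns are factorized, and vectors in $U^\perp$ are handled by projection. For a sparse $A$, or one with a fast transform, the time is therefore nearly linear in $N$ at fixed $P$ and $\varepsilon$.

**Remark 2.** Step 5 costs $o(\ell)/\varepsilon^2$ products as $P\to0$. The dominant expense is the normalizing constant in Step 4, which comes for free when a spectral decomposition is assumed. The next section shows that a cost of this order cannot be avoided.

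## V. Optimality and Comparisons

### A. A matching lower bound

**Theorem 2.** There are absolute constants $c,c_0>0$ with the following property. Let $0<\varepsilon,p\le c_0$ and $0<\delta\le1/3$. Suppose that a randomized algorithm makes at most $q$ adaptive products in dimension $N$. Suppose also that it has relative error at most $\varepsilon$ with probability at least $1-\delta$ whenever $A\succeq0$, $b=0$, $\gamma>0$ and $P\ge p$. Then

$$q\ge c\min\Big\{N,\ \varepsilon^{-2}\log\frac1p\,\log\frac1\delta\Big\}.$$

*Proof.* Put $L=\log(1/p)$, $K=\log(1/\delta)$ and $c_1=1920^{-2}$. At least one product is needed to distinguish $P=1$ from $P=p$, so the claim holds for bounded $N$. If $c_1LK/\varepsilon^2>N$ and $N$ is large, increase $\varepsilon$, $p$ and $\delta$ within their ranges until equality holds. The hypothesis on the algorithm remains true. We may thus assume

$$n:=\lfloor c_1LK/\varepsilon^2\rfloor\le N .$$

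By taking $c_0$ small, we make both $L$ and $n/(L+K+\log(1/\varepsilon))$ as large as needed below. Suppose, for a contradiction, that $q\le n/2$.

*The instances.* Let $\Xi$ be a random symmetric $n\times n$ matrix with density proportional to $e^{-\|\Xi\|_F^2/2}$. Set

$$B=I+\frac{\Xi}{4\sqrt n},\qquad A=2B\oplus0,\qquad a=\frac{\sqrt L}2,\qquad\gamma=n-a\sqrt n .$$

Call $B$ *regular* if its spectrum lies in $[1/2,3/2]$ and $|\operatorname{tr}B-n|\le\sqrt n$. By the bound $\mathbb E\lambda_{\max}(\Xi)\le\sqrt{2n}$ and Gaussian concentration, regularity fails with probability at most $4e^{-n/6}\le\delta$.

Fix a regular $B$, and let $F(y)=\mathbb P(Z^TBZ\le y)$ with $Z\sim\mathcal N(0,I_n)$. Then $P=F(\gamma)$, and Chebyshev's inequality gives $F(n+4\sqrt n)\ge1/2$.

Let $\eta=(a+4)/\sqrt n\le1/2$. Under $\mathcal N(0,(1-\eta)I_n)$, the event $\{Z^TBZ\le\gamma\}$ has probability at least $1/2$. This law has relative entropy at most $n\eta^2/2$ with respect to $\mathcal N(0,I_n)$. Therefore

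$$\log(1/P)\le(a+4)^2+2\log2\le L.$$

So $P\ge p$, and the guarantee of the algorithm applies to every regular instance.

*Sensitivity.* For $B\succeq0$, Lemma 1 of [20] states that

$$\mathbb P\big(Z^TBZ\le\operatorname{tr}B-2\|B\|_F\sqrt x\big)\le e^{-x}.\tag{14}$$

For regular $B$, this gives $F(\gamma)\le e^{-(a-1)^2/9}$. By Prékopa's theorem, $F$ is log-concave. Comparing its values at $\gamma$ and at $n+4\sqrt n$, we obtain, for large $L$,

$$F(\gamma-y)\le F(\gamma)\exp\Big(-\frac y{20}\sqrt{L/n}\Big),\qquad y\ge0.\tag{15}$$

*What the products leave unknown.* Fix the random choices of the algorithm. We may assume that it queries exactly $\lfloor n/2\rfloor$ orthonormal vectors of $\mathbb R^n$. Let $\Pi$ project onto their orthogonal complement, which has dimension $n'\ge n/2$.

Conditionally on the answers, $\Pi\Xi\Pi$ is a standard Gaussian symmetric matrix on that complement. This follows by induction on the queries, as in [15], [16]: by orthogonal invariance, a query reveals one row and column of the unexplored block, and the remaining block is independent of them. Separating the trace component of this block, we can write

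$$B=B_\xi=B'+\frac{\xi}{4\sqrt{nn'}}\,\Pi,$$

where $\xi\sim\mathcal N(0,1)$ is independent of the pair formed by $B'$ and the answers. Condition on this pair. The output is then fixed. Let $P_\xi$ be the tail probability of $B_\xi$.

Suppose that $B_\xi$ is regular and that $\xi'\ge\xi+\sqrt K/2$. By (14), $|\Pi Z|^2\ge n'/2$ except with probability $e^{-n/32}$. When this inequality holds, $Z^T(B_{\xi'}-B_\xi)Z\ge\sqrt K/24$. Using (15), the choice of $c_1$, and $e^{-n/32}\le\varepsilon p\le\varepsilon P_\xi$, we get

$$P_{\xi'}\le P_\xi\,e^{-\sqrt{LK/n}/480}+e^{-n/32}\le(e^{-4\varepsilon}+\varepsilon)P_\xi<\frac{1-\varepsilon}{1+\varepsilon}P_\xi .$$

No single output is accurate for both $\xi$ and $\xi'$. Hence the values of $\xi$ for which the instance is regular and the output is accurate lie in an interval of length $\sqrt K/2$.

On the other hand, the event that the instance is regular and the output is accurate has probability at least $1-2\delta$. It follows that

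$$\mathbb P\big(|\xi|>\sqrt K/4\big)\le2\delta=2e^{-K}.$$

But $\mathbb P(|\xi|>x)\ge e^{-x-x^2/2}$ for $x\ge0$. Since $K\ge\log3$, the left side is at least $e^{-0.3K}>2e^{-K}$. This contradiction proves $q>n/2$. ∎

### B. Comparison with MC

At fixed confidence, naive MC needs of order $1/(\varepsilon^2P)$ products. With the same access to $A$, Theorem 1 replaces $1/P$ by $\log(e/P)$. By Theorem 2, no variance reduction technique can improve this order in high dimension.

### C. Comparison with other baselines

Consider an unbiased estimator whose relative second moment is at most $R$ for all positive semi-definite forms and all thresholds in dimension $N$. Suppose that it uses $q_0$ products for preprocessing and $q_1$ products per run. Letting $p\to0$ in Theorem 2 gives

$$q_0+Rq_1\ge cN .$$

So a relative error that is bounded over all thresholds forces a number of products linear in $N$. In [1], those products are contained in the spectral decomposition.

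Methods that observe only values of $Q$, such as derivative-free splitting, cannot match Theorem 1.

**Proposition 7.** Let $0<\varepsilon,p\le c_0$. Suppose that an algorithm accesses $A$ and $b$ only through values $Q(z)$, and has relative error at most $\varepsilon$ with probability $2/3$ whenever $P\ge p$. Then it needs at least $c\min\{N,\varepsilon^{-2}\log^2(1/p)\}$ values.

*Proof.* Let $L=\log(1/p)$ and $n=\min\{N,\lfloor c_2L^2/\varepsilon^2\rfloor\}$, with $c_2$ a small constant. We may assume that $n$ is large. Take $A=0$, $b\sim\mathcal N(0,I_n)$ padded with zeros, and $\gamma=-\sqrt{nL}/2$. Then $P=\Phi(\gamma/|b|)$, where $\Phi$ is the standard normal distribution function.

With probability $0.9$, we have $n/2\le|b|^2\le2n$. On this range $P\ge p$, and the derivative of $\log P$ with respect to $|b|^2$ is at least $L/(32n)$. An accurate output thus confines $|b|^2$ to an interval of length $C\varepsilon n/L$.

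After at most $n/2$ evaluations, $|b|^2$ is a known number plus a chi-square variable with at least $n/2$ degrees of freedom. Its conditional density is at most $C/\sqrt n$. The probability of success is therefore at most $0.1+C\varepsilon\sqrt n/L$, which is below $2/3$ for small $c_2$. ∎

These comparisons concern orders of growth. We have not optimized the constants or studied rounding errors, and we report no numerical experiments.

## VI. Conclusion

We determined, up to absolute constants, the number of matrix-vector products needed to estimate a tail probability of a Gaussian quadratic form. The answer is tight simultaneously in the dimension, the probability, the accuracy and the confidence. An IS scheme attains it for every form without a spectral decomposition, and the left tail of central positive forms is already a hardest case. In high dimension the cost grows linearly in $\log(1/P)$, whereas methods that only evaluate the form need at least its square.
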